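# On the Breakdown Point of the Multiple Component Elementary Chirp Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the fraction of outliers that the elementary chirp model can tolerate depends on its number of components $p$. We consider recovery of the signal from a large sample, in the worst case over the parameters and over the positions and values of the outliers. We show that the best possible breakdown point is half the infimum of the support densities of nonzero sums of $2p$ elementary chirps whose frequency rates are rational multiples of $2\pi$. Trimmed least squares tolerates every smaller fraction. For $p\ge3$, this breakdown point lies between $p^{-C\log\log p}$ and $\frac12p^{-\log_2 3}$, where $C$ is an absolute constant. It is therefore smaller by a power of $p$ than the threshold $1/(4p)$ for sinusoids. The exponent $\log_2 3$ is sharp for the support density within the class of frequency rate grids of odd prime power order. The exact order in general remains open. The lower bound rests on a new sparsity inequality for Kronecker products of incoherent dictionaries.

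*Keywords:* Elementary chirp, frequency rate, outliers, breakdown point, trimmed least squares, uncertainty principle, Kronecker dictionary.

## 1. Introduction

The multiple component elementary chirp (MCEC) model is

$$y(t)=s^0(t)+\epsilon(t),\qquad s^0(t)=\sum_{k=1}^{p}A_k^0e^{i\beta_k^0t^2};\qquad t=1,\ldots,N. \tag{1}$$

The complex amplitudes $A_k^0$ and the real frequency rates $\beta_k^0$ are unknown, $p$ is known, and the $\epsilon(t)$'s are errors. We place no restriction on the parameters. We want to know how many observations can be replaced by arbitrary values before $s^0$ can no longer be recovered.

Least squares estimators and finite step estimators for (1) were studied by Mittal, Grover, Kundu and Mitra [13, 14]. To handle outliers, Mittal, Kundu and Mitra introduced weighted least squares estimators [15], and then a weighted finite step algorithm with a data driven weight function [16]. The last paper works with as many as 10 components in simulations and 41 components on an EEG record. Its theorems assume identically distributed errors, so they do not say how much contamination a model of that size can bear.

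The standard measure of this is the breakdown point [3], which was extended to fitted values in nonlinear regression in [24]. In linear models with a fixed design, it is governed by the number of design points at which two different regression functions can agree [17]. For sinusoids this number is easy to find. A nonzero sum of $m$ sinusoids cannot vanish at $m$ consecutive integers, and a Dirac comb has support of density exactly $1/m$ [4]. Hence the threshold for exact recovery of $p$ sinusoids is $1/(4p)$. Robust methods for sinusoids can be found in [6, 18, 23].

This argument fails for (1), which samples a sum of sinusoids only at the perfect squares. Uncertainty principles on finite groups [4, 8, 12, 25] bound the size of the support in the whole group. For a composite modulus they do not control its intersection with the squares. We know of no earlier result on how the breakdown point $\rho^*(p)$ of (1) decays with $p$.

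Our contributions are the following.

1. We identify $\rho^*(p)$ exactly with an arithmetic constant, and show that least squares with zero-one weights chosen from the data tolerates every smaller fraction (Theorems 1 and 2).
2. We prove that, for an absolute constant $C$ and all $p\ge 3$,
$$p^{-C\log\log p}\le\rho^*(p)<\tfrac12\,p^{-\log_23} \tag{2}$$
(Theorems 3 and 5). On grids of odd prime power order we obtain the sharp support inequality (Theorem 4).
3. We prove that expanding an atom of a Kronecker dictionary in atoms that differ from it in every factor needs at least the *product* of the inverse coherences, up to a constant depending only on the number of factors (Theorem 6). The known Kruskal-type theorems [11, 22], applied factor by factor, give their sum.

Section 2 characterizes the breakdown point, and Section 3 studies its dependence on $p$. Section 4 gives a numerical illustration, and Section 5 concludes. All proofs are in the appendices.

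## 2. Breakdown Point of the MCEC Model

Write $e(x)=e^{2\pi ix}$. Let $\mathcal C_m$ be the set of sequences

$$f(t)=\sum_{k=1}^mA_k\,e(\alpha_kt^2),\qquad A_k\in\mathbb C,\ \alpha_k\in\mathbb R,\ t\in\mathbb Z .$$

Zero amplitudes are allowed. We say that $f$ has *modulus* $q$ if every $\alpha_k$ is a multiple of $1/q$. Such an $f$ is periodic, and $\operatorname{dens}(f)$ denotes the proportion of residues $t$ modulo $q$ with $f(t)\neq0$. Define

$$\delta(m)=\inf\{\operatorname{dens}(f):\ f\in\mathcal C_m\text{ is nonzero and has some modulus }q\}. \tag{3}$$

Although (3) involves only rational $\alpha_k$'s, it controls all frequency rates.

**Theorem 1.** *Let $0\le\gamma<\delta(m)$. There are $c>0$ and $N_0$, depending only on $m$ and $\gamma$, such that*

$$\frac1N\sum_{1\le t\le N,\ t\notin B}|f(t)|^2\ \ge\ c\max_{1\le t\le N}|f(t)|^2$$

*for all $N\ge N_0$, all $f\in\mathcal C_m$ and all sets $B$ with $|B|\le\gamma N$.*

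*Proof.* See Appendix A.

Thus a weight function may vanish on any $\gamma N$ observations, and the remaining ones still determine $f$ stably. No separation between the frequency rates is needed.

### 2.1. Trimmed Least Squares Estimators

**Assumption 1.** *Equation (1) holds outside an unknown set of at most $\rho N$ values of $t$. On that set, $y(t)$ is arbitrary.*

Put $\bar\sigma^2=N^{-1}\sum_{t=1}^N|\epsilon(t)|^2$. We call $\rho$ *tolerable* if there are estimators $\hat s$ and a constant $C'$ such that, for all large $N$,

$$\max_{1\le t\le N}|\hat s(t)-s^0(t)|^2\le C'(1+\bar\sigma^2)$$

for every $s^0\in\mathcal C_p$, every error sequence and every contamination satisfying Assumption 1. The breakdown point $\rho^*(p)$ is the supremum of the tolerable fractions.

Consider the weighted criterion

$$R(s,w)=\frac1N\sum_{t=1}^Nw(t)\,|y(t)-s(t)|^2,$$

where $s\in\mathcal C_p$ and $w\in\{0,1\}^N$ has at most $\rho N$ zeros. Following Rousseeuw [19], we minimize over both arguments. The infimum need not be attained, so we call $\hat s$ a trimmed least squares estimator (TLSE) with tolerance $\eta\ge0$ if $R(\hat s,\hat w)\le\inf R+\eta$ for some admissible $\hat w$.

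**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\rho<\delta(2p)/2$, there are $c>0$ and $N_0$, depending only on $p$ and $\rho$, such that for $N\ge N_0$ every TLSE with tolerance $\eta$ satisfies*

$$\max_{1\le t\le N}|\hat s(t)-s^0(t)|^2\le(4\bar\sigma^2+2\eta)/c .$$

*(b) If $\rho>\delta(2p)/2$, then for all large $N$ and every error sequence, two signals in $\mathcal C_p$ that are arbitrarily far apart on $\{1,\ldots,N\}$ can produce the same data.*

*Consequently, $\rho^*(p)=\delta(2p)/2$.*

*Proof.* See Appendix A.

Below the threshold, the error is of the order of the noise level, whatever the size of the outliers. Without noise we may take $\eta=0$, and recovery is exact. Above the threshold, no weight function and no other method has bounded error. The theorem makes no claim about consistency or computing time.

## 3. Dependence on the Number of Components

Throughout, $\theta=\log_23=1.584\ldots$

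### 3.1. Upper Bound

**Theorem 3.** *For $j\ge1$, the sequence*

$$f_j(t)=\prod_{v=0}^{j-1}\left(1-e\left(\frac{t^2}{3^{2v+1}}-\frac13\right)\right) \tag{4}$$

*belongs to $\mathcal C_{2^j}$ and is nonzero exactly at the multiples of $3^j$. Hence $\delta(m)\le m^{-\theta}$ when $m$ is a power of $2$, and $\delta(m)<3m^{-\theta}$ for every $m$.*

*Proof.* See Appendix B.

Let $s$ be the product of the factors in (4) with $v\ge1$, and let $s'(t)=e((t^2-1)/3)s(t)$. Both signals have $p=2^{j-1}$ components, and $s-s'=f_j$. So all $p$ frequency rates can be moved by $2\pi/3$ while only one observation in $3^j$ changes.

The amplitudes in this example have equal moduli. To make them distinct, as assumed in [16], add to both signals a generic signal with the $2^j$ frequency rates of $f_j$. This doubles $p$ and leaves the exponent unchanged.

### 3.2. Lower Bounds

**Theorem 4.** *If a nonzero $f\in\mathcal C_m$ has a modulus that is a power of an odd prime, then $\operatorname{dens}(f)\ge m^{-\theta}$.*

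*Proof.* See Appendix B.

By Theorem 3, equality is attained whenever $m$ is a power of 2. The next theorem, our main result, covers every modulus.

**Theorem 5.** *Let $m\ge2$, $n_0=\lfloor\log m/\log(3/2)\rfloor$ and $L=(48n_0^3)^4$. Then*

$$\delta(m)\ge\frac{1}{16\,m^{10}L^{n_0}} .$$

*Moreover, if a nonzero $f\in\mathcal C_m$ has a modulus with no odd prime factor below $L$, then $\operatorname{dens}(f)\ge1/(16m^{10})$.*

*Proof.* See Appendix B.

Since $L^{n_0}=m^{O(\log\log m)}$, Theorems 2, 3 and 5 give (2). The second assertion shows that only the odd primes of size $O((\log m)^{12})$ are responsible for the factor $\log\log m$.

### 3.3. Kronecker Dictionaries

For a composite modulus, the Chinese remainder theorem writes each elementary chirp as a tensor product over primes. Every factor comes from a linearly dependent family, and the amplitudes are unbounded, so large cancellations must be controlled. The following theorem does this.

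For $j=1,\ldots,n$, let $\{\phi_{j,a}:a\in X_j\}$ be a finite family of unit vectors in a complex inner product space. Suppose that $|\langle\phi_{j,a},\phi_{j,b}\rangle|\le\mu_j$ for $a\ne b$, where $\mu_j>0$. Each $X_j$ has a marked element $*$. For $x\in X=\prod_jX_j$, put $\phi_x=\bigotimes_j\phi_{j,x_j}$, and let $\mathbf o=(*,\ldots,*)$.

**Theorem 6.** *Suppose that no point of $S\subset X$ has a coordinate equal to $*$, and that $\phi_{\mathbf o}\in\operatorname{span}\{\phi_x:x\in S\}$. Then*

$$|S|\ \ge\ \prod_{j=1}^n\left\lfloor\frac{1}{24n^3\mu_j}\right\rfloor .$$

*Proof.* See Appendix C.

The points of $S$ may agree with one another in all coordinates but one. For this reason the usual coherence argument [2] does not give the theorem: the coherence of a Kronecker product is the largest coherence of its factors [10].

We apply the theorem to functions on $\mathbb Z/\ell\mathbb Z$ with the uniform probability measure, where $\ell$ is an odd prime. Take

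$$\phi_a(s)=e(as^2/\ell)\quad(a\in\mathbb Z/\ell\mathbb Z),\qquad\phi_*(s)=\sqrt\ell\;\mathbf 1\{s=0\}. \tag{5}$$

The evaluation of Gauss sums gives $\mu=\ell^{-1/2}$. If $\lambda$ is a quadratic nonresidue, then $\sum_a\phi_a\otimes\phi_{-\lambda a}=\phi_*\otimes\phi_*$. Tensor powers of this identity have exactly $\prod_j\mu_j^{-1}$ terms. So for every even $n$, Theorem 6 is sharp up to a constant depending only on $n$.

## 4. Numerical Illustration

Table 1 takes $N=901$, the largest sample size in [16]. Its entries are exact counts. The two chirp signals after Theorem 3 differ at $\lfloor N/3^j\rfloor$ observations. Two different signals with $p$ sinusoidal components differ at no fewer than $\lfloor N/(2p)\rfloor$ observations. In each case, half of this number, rounded up, is the number of outliers that can confuse the two signals.

| $p$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
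| Outliers that suffice for elementary chirps | 50 | 17 | 6 | 2 | 1 |
| Outliers that are necessary for sinusoids | 113 | 56 | 28 | 14 | 7 |

*Table 1: Number of outliers that makes two different signals indistinguishable.*

These are worst case figures. A particular parameter value, or a particular outlier pattern such as a single burst, may be much more favourable.

## 5. Conclusion

The worst case breakdown point of the MCEC model equals $\delta(2p)/2$. It decays at least as fast as $p^{-\log_23}$ and no faster than $p^{-C\log\log p}$. We have not closed this gap. Theorem 4 suggests that $\delta(m)\ge m^{-\log_23}$ may hold for all moduli. A polynomial lower bound would already follow if the factor $n^3$ in Theorem 6 could be replaced by a constant for the dictionaries (5).

## Appendix A. Breakdown Point

Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $\mathbb T=\mathbb R/\mathbb Z$. We use Weyl's estimate in the following form [9, Proposition 4.3]. For each $\varepsilon>0$ there is $C_\varepsilon$ such that $|\sum_{t=1}^Ne(\lambda t^2+\lambda't)|\ge\varepsilon N$ implies $\|u\lambda\|\le C_\varepsilon N^{-2}$ for some integer $1\le u\le C_\varepsilon$.

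***Proof of Theorem 1:*** Suppose that the theorem fails. Then, along a sequence $N\to\infty$, there are $f_N\in\mathcal C_m$ and sets $B_N$ with $|B_N|\le\gamma N$ such that

$$\max_{1\le t\le N}|f_N(t)|=1,\qquad\frac1N\sum_{t\le N,\ t\notin B_N}|f_N(t)|^2\to0. \tag{A.1}$$

Let $A_k$ and $\alpha=(\alpha_1,\ldots,\alpha_m)$ be the parameters of $f_N$. They depend on $N$. We pass to subsequences freely.

*Structure of the frequency rates.* By a diagonal argument, we may assume that $N^2\|h\cdot\alpha\|$ converges in $[0,\infty]$ for every $h\in\mathbb Z^m$. The vectors $h$ with a finite limit form a subgroup. Choose a basis $h_1,\ldots,h_m$ of $\mathbb Z^m$ such that this subgroup is generated by $q_jh_j$, $D<j\le m$, for some $0\le D\le m$ and positive integers $q_j$. Put $\omega=(h_j\cdot\alpha)_{j\le D}$ and $q=\prod_jq_j$. Then

$$N^2\|g\cdot\omega\|\to\infty\quad\text{for every nonzero }g\in\mathbb Z^D. \tag{A.2}$$

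For $j>D$, the number $h_j\cdot\alpha$ is within $O(N^{-2})$ of a multiple of $1/q$. Each $\alpha_k$ is a fixed integer combination of the $h_j\cdot\alpha$. Hence, along a subsequence,

$$\alpha_k\equiv x_k+b_kN^{-2}+g_k\cdot\omega\pmod 1,$$

where $x_k\in q^{-1}\mathbb Z$ and $g_k\in\mathbb Z^D$ are fixed and the real numbers $b_k$ converge.

On $\Omega=(\mathbb Z/q\mathbb Z)\times[0,1]\times\mathbb T^D$, define

$$\Psi_N(a,u,z)=\sum_kA_k\,e(x_ka^2)\,e(b_ku^2)\,e(g_k\cdot z).$$

Then $f_N(t)=\Psi_N(t,t/N,t^2\omega)$. The points $(t,t/N,t^2\omega)$, $1\le t\le N$, become uniformly distributed in $\Omega$. Indeed, consider the average of a nontrivial character $e(at/q+bt/N+t^2g\cdot\omega)$ with $a,b\in\mathbb Z$. It tends to zero by (A.2) and Weyl's estimate if $g\ne0$, and by summing a geometric series if $g=0$.

*A limit function.* Let $Y_{1,N},\ldots,Y_{m,N}$ solve $\prod_k(d/du-2\pi ib_k)Y=0$, with the standard unit vectors as initial data at 0. They converge uniformly on $[0,1]$ to linearly independent entire functions. The function $\Psi_N$ is a linear combination of the functions

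$$\mathbf 1\{a=a'\}\,Y_{l,N}(u^2)\,e(g\cdot z),$$

where $g$ runs over the distinct $g_k$'s. These finitely many functions converge uniformly to a linearly independent family.

Put $M_N=\sup|\Psi_N|\ge1$. The coefficients of $\Psi_N/M_N$ are therefore bounded. Along a subsequence, $\Psi_N/M_N$ converges uniformly to a function $\Psi$ with $\sup|\Psi|=1$ that is real analytic in $(u,z)$.

*Its support.* For each $(u,z)$, the function $\Psi(\cdot,u,z)$ lies in the span of the $m$ functions $e(x_ka^2)$. Choose $(u,z)$ for which it is nonzero. By (3), it is nonzero at no fewer than $\delta(m)q$ residues $a$. For each such $a$, analyticity shows that $\Psi(a,\cdot,\cdot)\neq0$ almost everywhere.

So $\{\Psi\ne0\}$ has measure at least $\delta(m)>\gamma$. For some $\tau>0$, the open set $\{|\Psi|>2\tau\}$ then has measure greater than $\gamma+\tau$. By uniform distribution, for large $N$ we have $|f_N(t)|\ge\tau M_N\ge\tau$ at no fewer than $(\gamma+\tau)N$ values of $t$. The average in (A.1) is thus at least $\tau^3$, a contradiction. ∎

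***Proof of Theorem 2:*** (a) Taking $s=s^0$ and giving weight zero to the outliers shows that $\inf R\le\bar\sigma^2$. Let $B$ consist of the outlier positions and the zeros of $\hat w$, so that $|B|\le2\rho N$. For $t\notin B$,

$$|\hat s(t)-s^0(t)|^2\le2\hat w(t)|y(t)-\hat s(t)|^2+2|\epsilon(t)|^2 .$$

The sum over $t\notin B$ is at most $N(4\bar\sigma^2+2\eta)$. Apply Theorem 1 to $\hat s-s^0\in\mathcal C_{2p}$ with $\gamma=2\rho$.

(b) Choose a nonzero $f\in\mathcal C_{2p}$ that has a modulus and satisfies $\operatorname{dens}(f)<2\rho$. Write $f=s-s'$ with $s,s'\in\mathcal C_p$. For large $N$, the support of $f$ in $\{1,\ldots,N\}$ is nonempty and splits into sets $B_1,B_2$ of size at most $\rho N$.

Let $y=s'+\epsilon$ on $B_1$ and $y=s+\epsilon$ elsewhere. Then also $y=s'+\epsilon$ outside $B_2$, so Assumption 1 holds for both signals. Multiplying $s$ and $s'$ by a large constant completes the proof. ∎

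## Appendix B. Bounds for $\delta(m)$

We use two standard facts. Chebotarëv's theorem says that every square submatrix of $(e(ab/\ell))_{a,b\bmod\ell}$ is nonsingular when $\ell$ is prime; see [25]. Hensel's lemma says that a nonzero square modulo an odd prime $\ell$ is a square modulo every power of $\ell$, and that an integer congruent to 1 modulo 8 is a square modulo every power of 2.

The first lemma adapts the averaging proof of the uncertainty principle (see [5]). Galois automorphisms take the place of translations.

**Lemma 1.** *Let $f\in\mathcal C_m$ have modulus $q$, and let $f(t_0)\ne0$. Then $f$ is nonzero on at least a fraction $1/m$ of the set $O=\{t\bmod q:\gcd(t,q)=\gcd(t_0,q)\}$.*

*Proof.* Put $\mathbf v_t=(e(\alpha_kt^2))_{k\le m}$. Choose $B\subset O$ such that the vectors $\mathbf v_t$, $t\in B$, form a basis of $\operatorname{span}\{\mathbf v_t:t\in O\}$. Then $|B|\le m$.

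For a unit $h$ modulo $q$, the automorphism $e(1/q)\mapsto e(h^2/q)$ of the cyclotomic field sends $\mathbf v_t$ to $\mathbf v_{ht}$. It preserves the nonvanishing of minors, so $hB$ also indexes a basis. Since $f(t)$ is a linear function of $\mathbf v_t$ and $f(t_0)\neq 0$, the sequence $f$ is nonzero somewhere on $hB$.

For a uniformly random unit $h$ and a fixed $t\in O$, the point $ht$ is uniform on $O$. A union bound over $B$ gives the result. ∎

**Lemma 2.** *If a finite sum $g(u)=\sum_\alpha c_\alpha e(\alpha u)$, with $\alpha\in\mathbb T$, vanishes on $a+M\mathbb Z$, then $\sum_{\alpha\in\Lambda}c_\alpha e(\alpha a)=0$ for every coset $\Lambda$ of $M^{-1}\mathbb Z/\mathbb Z$.*

*Proof.* These sums are the coefficients of the distinct characters in $u\mapsto g(a+Mu)$. ∎

***Proof of Theorem 3:*** Expanding (4) gives $2^j$ terms. If $3^v$ exactly divides $t$, with $v<j$, then $t^2/3^{2v}\equiv1\pmod3$, and the factor with index $v$ vanishes. If $3^j\mid t$, every factor equals $1-e(-1/3)\ne0$. For general $m$, take $j=\lfloor\log_2m\rfloor$ and note that $3^{-j}<3m^{-\theta}$. ∎

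***Proof of Theorem 4:*** Let the modulus be $\ell^K$ with $K\geq1$. We use induction on $m$, the case $m=1$ being clear. Let $m\ge2$. If $f(t)\ne0$ for some $t$ prime to $\ell$, then Lemma 1 gives

$$\operatorname{dens}(f)\ge\frac{1-1/\ell}{m}\ge\frac2{3m}\ge m^{-\theta}.$$

Otherwise, write $f(t)=g(t^2)$, where $g(u)=\sum c_\alpha e(\alpha u)$ has distinct frequencies and nonzero coefficients. By Hensel's lemma, $g$ vanishes on $a+\ell\mathbb Z$ for each of the $(\ell-1)/2$ nonzero squares $a$ modulo $\ell$. By Lemma 2 and Chebotarëv's theorem, every coset of $\ell^{-1}\mathbb Z/\mathbb Z$ that contains a frequency of $g$ contains at least $(\ell+1)/2$ of them.

The terms of one coset merge in $f(\ell t)$. This nonzero sequence therefore has at most $2m/(\ell+1)$ terms. By induction,

$$\operatorname{dens}(f)\ge\frac1\ell\left(\frac{\ell+1}{2}\right)^{\theta}m^{-\theta}\ge m^{-\theta}.$$

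The last inequality holds because the convex function $((x+1)/2)^\theta-x$ vanishes at $x=1$ and $x=3$. ∎

The next two lemmas prepare the proof of Theorem 5.

**Lemma 3.** *Let $m\geq 2$, and let $\ell_1,\ldots,\ell_n$ be odd primes, not necessarily distinct. Suppose that the indicator of $0$ on $\prod_j\mathbb Z/\ell_j\mathbb Z$ is a linear combination of at most $m$ functions $s\mapsto\prod_je(x_js_j^2/\ell_j)$. Then $n\le n_0$, and the product of those $\ell_j$ that are at least $L$ is at most $m^4$.*

*Proof.* The first part is a substitution argument. Put $\ell=\ell_n$, and let $E$ consist of the $(\ell-1)/2$ residues that occur most often as $x_n$. They account for at least one third of the terms. By Chebotarëv's theorem, there are numbers $\lambda_s$, $0\le s\le(\ell-1)/2$, with $\lambda_0=1$ and

$$\sum_s\lambda_se(as^2/\ell)=0\quad\text{for all }a\in E.$$

Summing the given identity over $s_n$ with these weights gives an identity of the same kind in $n-1$ variables, with at most two thirds as many terms. Repeating this yields $(2/3)^nm\ge1$, so $n\le n_0$.

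For the second part, set $s_j=0$ whenever $\ell_j<L$. If any variables remain, apply Theorem 6 to them with the dictionaries (5). For $\ell_j\ge L$ we have $\sqrt{\ell_j}/(24n_0^3)\ge2\ell_j^{1/4}$. Hence $m\ge\prod_{\ell_j\ge L}\ell_j^{1/4}$. ∎

**Lemma 4.** *Let $m\ge2$, let a nonzero $f\in\mathcal C_m$ have modulus $q$, and let $d=\min\{\gcd(t,q):f(t)\ne0\}$. Then $d\le2m^6L^{n_0}$. If $q$ has no odd prime factor below $L$, then $d\le2m^6$.*

*Proof.* Let $t_0$ attain the minimum. Write $d=\prod_\ell\ell^{j_\ell}$ and $q^2=\prod_\ell\ell^{K_\ell}$, so that $2j_\ell\le K_\ell$. Put

$$g(u)=\sum_kA_k\,e(\alpha_k(t_0^2+u)),\qquad u\in\mathbb Z/q^2\mathbb Z .$$

Then $g(0)=f(t_0)\ne0$. Decompose $\alpha_k\equiv\sum_\ell\alpha_{k,\ell}\pmod 1$ with $\alpha_{k,\ell}\in\ell^{-K_\ell}\mathbb Z/\mathbb Z$, and let $u_\ell=u\bmod\ell^{K_\ell}$. With $c_k=A_ke(\alpha_kt_0^2)$,

$$g(u)=\sum_kc_k\prod_\ell e(\alpha_{k,\ell}u_\ell).$$

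Call $u_\ell$ *shallow* in the following cases:

- $\ell$ is odd and $u_\ell\equiv\ell^{2v}s^2\pmod{\ell^{2v+1}}$, with $\ell\nmid s$ and $0\le v\le j_\ell-1$;
- $\ell=2$ and $u_2\equiv4^v\pmod{8\cdot4^v}$, with $0\le v\le j_2-2$.

Since $\ell^{2j_\ell}\mid t_0^2$, adding $t_0^2$ preserves these congruences. By Hensel's lemma, if $u_\ell$ is shallow, then $t_0^2+u_\ell$ is the square of a residue not divisible by $\ell^{j_\ell}$.

Suppose that every $u_\ell$ is zero or shallow, and that $u\neq 0$. Then $t_0^2+u\equiv t^2\pmod{q^2}$ for some $t$ with $\gcd(t,q)<d$. The minimality of $d$ gives

$$g(u)=0\quad\text{whenever }u\ne0\text{ and every }u_\ell\text{ is zero or shallow.} \tag{B.1}$$

*The prime 2.* Put $g_v(u)=\sum_kc_ke(16^v\alpha_{k,2}u)$ for $u\in\mathbb Z$, with equal frequencies merged and zero terms deleted. By (B.1), $g_v$ vanishes on $1+8\mathbb Z$ for $0\le v<\lfloor j_2/2\rfloor$. By Lemma 2, every occupied coset of $8^{-1}\mathbb Z/\mathbb Z$ then contains at least two frequencies of $g_v$.

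So $g_{v+1}(u)=g_v(16u)$ has at most half as many terms as $g_v$. Every $g_v$ has at least one term, because $g_v(0)=g(0)$. Hence $2^{\lfloor j_2/2\rfloor}\le m$, and $2^{j_2}\le2m^2$.

*The odd primes.* We use alternate digits, as in Ruzsa's construction of sets without square differences [20]. Write $\alpha\in\ell^{-K_\ell}\mathbb Z/\mathbb Z$ as $\sum_{h=1}^{K_\ell}a_h(\alpha)\ell^{-h}$, with digits $0\le a_h<\ell$. For $s=(s_0,\ldots,s_{j_\ell-1})\in(\mathbb Z/\ell\mathbb Z)^{j_\ell}$, put

$$\chi_{\ell,s}(\alpha)=\prod_{v=0}^{j_\ell-1}e\left(a_{2v+1}(\alpha)s_v^2/\ell\right).$$

Clearly $\chi_{\ell,0}=1$. If $s\ne0$, let $v$ be the least index with $s_v\ne0$. Adding $\ell^{-2v-1}$ to $\alpha$ increases $a_{2v+1}$ by one modulo $\ell$. Any carry affects only earlier digits, on which $\chi_{\ell,s}$ does not depend. Thus

$$\chi_{\ell,s}(\alpha+\ell^{-2v-1})=e(s_v^2/\ell)\,\chi_{\ell,s}(\alpha).$$

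The Fourier expansion of $\chi_{\ell,s}$ therefore involves only characters $\alpha\mapsto e(\alpha u_\ell)$ with $u_\ell\equiv\ell^{2v}s_v^2\pmod{\ell^{2v+1}}$. All such $u_\ell$ are shallow. By (B.1),

$$\sum_kc_k\prod_{\ell\text{ odd}}\chi_{\ell,s^{(\ell)}}(\alpha_{k,\ell})=g(0)\,\mathbf 1\{s^{(\ell)}=0\text{ for all odd }\ell\}.$$

This is the hypothesis of Lemma 3, with each odd prime $\ell$ listed $j_\ell$ times. Hence the odd part of $d$ is at most $m^4L^{n_0}$. It is at most $m^4$ if no odd prime below $L$ divides $q$. ∎

***Proof of Theorem 5:*** Let a nonzero $f\in\mathcal C_m$ have modulus $q=q_1q_2$, where the prime factors of $q_1$ are at most $4m^2$ and those of $q_2$ exceed $4m^2$. By the Chinese remainder theorem, $f$ is a function $f(t_1,t_2)$ of $t_1=t\bmod q_1$ and $t_2=t\bmod q_2$. Fixing either variable leaves a member of $\mathcal C_m$ in the other.

Fix $t_1$ such that $h=f(t_1,\cdot)$ is nonzero, and let $b_k$ be its amplitudes after merging equal frequency rates. A normalized Gauss sum with odd reduced denominator $r$ has absolute value $r^{-1/2}$. So distinct chirps of modulus $q_2$ have inner product at most $1/(2m)$ in absolute value. By the Cauchy–Schwarz inequality,

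$$\frac1{q_2}\sum_{t_2}|h(t_2)|^2\ge\sum_k|b_k|^2-\frac1{2m}\Big(\sum_k|b_k|\Big)^2\ge\frac1{2m}\Big(\sum_k|b_k|\Big)^2\ge\frac{\max|h|^2}{2m}.$$

Hence $h(t_2)\ne0$ for at least a fraction $1/(2m)$ of the residues $t_2$.

For each such $t_2$, the sequence $f(\cdot,t_2)$ is nonzero and has modulus $q_1$. Let $d$ be as in Lemma 4 for this sequence. The residues with $\gcd(t_1,q_1)=d$ have density

$$\frac1d\prod_{\ell\mid q_1/d}\left(1-\frac1\ell\right)\ge\frac1d\prod_{r=2}^{4m^2}\left(1-\frac1r\right)=\frac1{4m^2d}.$$

By Lemmas 1 and 4, the support of $f(\cdot,t_2)$ has density at least $1/(4m^3d)\ge1/(8m^9L^{n_0})$. Multiplying by $1/(2m)$ proves the first assertion. The second follows in the same way from $d\le2m^6$. ∎

## Appendix C. Kronecker Dictionaries

This appendix is independent of the previous two. We enlarge $S$ to a set $T$ that omits $\mathbf o$ and whose indicator has small mixed differences. We then turn that indicator into an approximate projection onto the span of $\{\phi_x:x\in T\}$.

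Put $r_j=\lfloor1/(24n^3\mu_j)\rfloor$. We may assume that every $r_j\ge1$. Fix real labels $\xi_{j,a}$, for $1\le j\le n$ and $a\in X_j$, that are algebraically independent over $\mathbb Q$. Call a real polynomial *admissible* if its degree in the $j$th variable is less than $r_j$ for every $j$.

Condition (C.1) below is the spread condition familiar from work on thresholds [7]. The idea of controlling a filling process by a polynomial comes from line percolation [1].

**Lemma 5.** *Let $J\subset\{1,\ldots,n\}$ be nonempty, and let $\nu$ be a probability measure on $\prod_{j\in J}X_j$ such that*

$$\nu\{z:z_j=b_j\text{ for all }j\in I\}\le\prod_{j\in I}\frac1{4n^2r_j} \tag{C.1}$$

*for all $I\subset J$ and all $b$. If an admissible polynomial in the variables indexed by $J$ vanishes at $(\xi_{j,z_j})_{j\in J}$ for every $z$ in the support of $\nu$, then it is zero.*

*Proof.* The assertion says that a certain evaluation matrix has full column rank. Its minors are polynomials in the labels with integer coefficients. By algebraic independence, it suffices to find any one labelling for which the assertion holds.

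Put $M_j=2nr_j$ and $M=\prod_{j\in J}M_j$. Label the elements of each $X_j$ independently and uniformly from $\{1,\ldots,M_j\}$, and draw $z,z'$ independently from $\nu$. Sum over the set $I$ of coordinates at which $z$ and $z'$ agree. The probability that they receive the same label vector is at most

$$\sum_{I\subset J}\ \prod_{j\in I}\frac1{2nM_j}\prod_{j\in J\setminus I}\frac1{M_j}=\frac1M\left(1+\frac1{2n}\right)^{|J|}<\frac2M .$$

Fix a labelling whose collision probability is below $2/M$. By the Cauchy–Schwarz inequality, the support of $\nu$ then receives more than half of the $M$ possible label vectors. By the Schwartz–Zippel bound [21], a nonzero admissible polynomial vanishes on at most a fraction $\sum_j(r_j-1)/M_j<1/2$ of them. ∎

For $z\in X$ and $H\subset\{1,\ldots,n\}$, let $z^H$ be $z$ with its coordinates in $H$ replaced by $*$. For $F:X\to\mathbb R$, put

$$\Delta_JF(z)=\sum_{H\subset J}(-1)^{|H|}F(z^H).$$

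Let $[x;J]$ be the set of points that agree with $x$ outside $J$. Call $T\subset X$ *saturated* if $z^H\in T$ always implies $z\in T$. For a saturated $T$, every $\Delta_J\mathbf 1_T$ vanishes outside $T$.

**Lemma 6.** *Suppose that no point of $S$ has a coordinate $*$, and that $|S|<\prod_jr_j$. Then there is a saturated $T\supset S$ with $\mathbf o\notin T$ such that, for all $J$ and $x$,*

$$V_J(x):=\sum_{z\in[x;J]}|\Delta_J\mathbf 1_T(z)|\le\prod_{j\in J}8n^2r_j . \tag{C.2}$$

*Proof.* By counting dimensions, there is a nonzero admissible polynomial $P$ in $n$ variables that vanishes at the label vector of every point of $S$. For $z\in X$, let $P_z$ be obtained from $P$ by substituting $\xi_{j,z_j}$ for the $j$th variable whenever $z_j\ne*$. The other variables stay free.

Start with $T=S$, which is saturated. We enlarge $T$, keeping it saturated and maintaining

$$P_z\equiv0\quad\text{for all }z\in T. \tag{C.3}$$

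Since $P_{\mathbf o}=P$, property (C.3) ensures that $\mathbf o\notin T$.

Suppose that (C.2) fails, and choose a failing pair $(J,x)$ with $|J|$ as small as possible. Then $J\neq\emptyset$. Define the probability measure $\nu=|\Delta_J\mathbf 1_T|/V_J(x)$ on $[x;J]$.

For a nonempty $I\subset J$ we have $\Delta_J=\Delta_I\Delta_{J\setminus I}$. The sum of $|\Delta_J\mathbf 1_T|$ over the points of $[x;J]$ with prescribed coordinates in $I$ is therefore bounded by a sum of $2^{|I|}$ quantities $V_{J\setminus I}(\cdot)$. Each of these satisfies (C.2), by the minimality of $|J|$. Dividing by $V_J(x)>\prod_{j\in J}8n^2r_j$ shows that $\nu$ satisfies (C.1).

Let $G=\{j\notin J:x_j\ne*\}$, and let $P'$ be $P$ with $\xi_{j,x_j}$ substituted for each $j\in G$. Every $z$ in the support of $\nu$ lies in $T$. It has no $*$ in $J$, since otherwise $\Delta_J\mathbf 1_T(z)=0$.

Expand $P'$ in the variables outside $G\cup J$. Each coefficient is an admissible polynomial in the variables of $J$, and by (C.3) it vanishes on the labels of the support of $\nu$. Lemma 5 gives $P'\equiv0$.

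We may therefore add to $T$ the saturated set $\{z:z_j=x_j\text{ for all }j\in G\}$ without violating (C.3). This set contains $[x;J]$. The old $T$ did not contain $[x;J]$, because $V_J(x)>0$. So $T$ grows strictly, and since $X$ is finite, the process ends with (C.2) satisfied. ∎

***Proof of Theorem 6:*** Suppose that $|S|<\prod_jr_j$, and take $T$ from Lemma 6. Let $\Pi_{j,a}$ be the orthogonal projection onto $\phi_{j,a}$. For $F:X_j\to\mathbb R$, define the operator

$$Q_j(F)=F(*)\,\mathrm{Id}+\sum_{a\in X_j}\big(F(a)-F(*)\big)\Pi_{j,a}.$$

With inner products linear in the first argument,

$$Q_j(F)\phi_{j,b}=F(b)\phi_{j,b}+\sum_{a\ne b}\big(F(a)-F(*)\big)\langle\phi_{j,b},\phi_{j,a}\rangle\phi_{j,a}.$$

Define $Q(F)$ for $F:X\to\mathbb R$ by linear extension of $Q(\bigotimes_jF_j)=\bigotimes_jQ_j(F_j)$. Let $J(x,z)=\{j:x_j\ne z_j\}$. Multiplying out the last display for product functions, and then using linearity, gives

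$$Q(\mathbf 1_T)\phi_x=\mathbf 1_T(x)\phi_x+E_x,\qquad E_x=\sum_{z\ne x}\Delta_{J(x,z)}\mathbf 1_T(z)\,\langle\phi_x,\phi_z\rangle\,\phi_z , \tag{C.4}$$

for every $x\in X$.

On $W=\operatorname{span}\{\phi_z:z\in T\}$, define

$$\|w\|_T=\min\Big\{\sum_{z\in T}|c_z|:\ w=\sum_{z\in T}c_z\phi_z\Big\}.$$

This norm is at least the inner product norm. Since $T$ is saturated, only points $z\in T$ contribute to $E_x$. By (C.2) and the inequality $8n^2r_j\mu_j\le1/(3n)$,

$$\|E_x\|_T\le\sum_{J\ne\emptyset}\ \prod_{j\in J}8n^2r_j\mu_j\le\left(1+\frac1{3n}\right)^n-1<\frac25\qquad\text{for every }x\in X.$$

By hypothesis, $\phi_{\mathbf o}\in W$. Choose a representation $\phi_{\mathbf o}=\sum_{x\in T}c_x\phi_x$ with $\sum|c_x|=\|\phi_{\mathbf o}\|_T$, and apply $Q(\mathbf 1_T)$ to both sides. Since $\mathbf o\notin T$, (C.4) gives

$$E_{\mathbf o}=\phi_{\mathbf o}+\sum_{x\in T}c_xE_x .$$

Hence $\|\phi_{\mathbf o}\|_T\le\frac25+\frac25\|\phi_{\mathbf o}\|_T$, that is, $\|\phi_{\mathbf o}\|_T\le\frac23$. This is impossible, because $\phi_{\mathbf o}$ is a unit vector. ∎
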